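# Optimal Rates in Federated Learning for Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that learn from data streams must work with the few samples their memories hold. The excess-risk bound of Marfoq et al. (2023) for this problem contains a gradient-variability term that does not vanish as data accumulate, and a statistical term that grows with the VC dimension. We remove the contribution of sampling noise to the first, remove the dimension from the second, and improve the optimization term from $T^{-1/2}$ to $T^{-2}$, where $T$ is the number of rounds. In our algorithm, each client reuses one stored sample as a control variate and corrects it with other samples, each opened once at a random time. For clients with FIFO memories and arbitrary constant arrival rates, we determine the minimax error up to universal constants. This characterization requires clients that receive less than one sample per round to store $2\log_2\log_2N$ samples, where $N$ is the total sample size.

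## 1 Introduction

The theory of federated learning is best understood when clients either draw new samples in every round or hold fixed datasets. A network of devices usually mixes these cases. Data arrive at different rates and remain in memory for different lengths of time.

Marfoq et al. (2023) introduced a model for this setting and analyzed a version of FedAvg with sample weights $\lambda$. For smooth convex losses, their main theorem states that

$$
\epsilon_{\rm true}\le O\Big(\frac1{\sqrt T}\Big)+O\big(\bar\sigma(\lambda)\big)+2\,\mathrm{disc}+\tilde O\Big(\sqrt{\frac{\mathrm{VCdim}}{N_{\rm eff}}}\Big).\tag{1}
$$

Here $N_{\rm eff}$ is an effective sample size, and disc measures the mismatch between the target and training mixtures of clients. The quantity $\bar\sigma(\lambda)$ measures how the empirical gradient varies between rounds. It can be of constant order even for one client receiving an i.i.d. stream, so (1) does not guarantee consistency.

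**Our contributions.** Under the hypotheses of (1), which include an arrival at each client in each round, we give an algorithm satisfying

$$
\epsilon_{\rm true}\le O\Big(\frac1{T^2}\Big)+O\big(\bar\zeta(\lambda)\big)+2\,\mathrm{disc}+O\Big(\frac1{\sqrt{N_{\rm eff}}}\Big).\tag{2}
$$

The drift $\bar\zeta(\lambda)$ is at most $\bar\sigma(\lambda)$, and it is zero whenever the aggregation weights are constant in time. Our main result, Theorem 4.4, also allows rounds without arrivals, at a cost exponentially small in the effective memory size. It needs convexity and smoothness only for the expected losses.

We then study FIFO streams, which include the historical and fresh clients of Marfoq et al. Theorem 5.1 gives matching upper and lower bounds, jointly in the number of rounds, the noise, the heterogeneity and all local sample sizes. When clients are weighted by sample size, the optimal error is of order $T^{-2}+N^{-1/2}$.

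**Paper outline.** Section 2 discusses earlier results and Section 3 sets up the model. Section 4 presents the algorithm and its guarantees. Section 5 treats FIFO streams, and Section 6 lists what remains open. Proofs are in the appendices.

## 2 Related Work

The closest successor of (1) that we know is due to Zhao and Liang (2026), who study data admission and retention. Their bound on cumulative excess risk retains a pseudo-dimension term and a per-round term that does not vanish with bounded memory. Huynh et al. (2025) and Kavian et al. (2026) study optimization and generalization for Markovian streams, which we do not consider.

With a new batch in every round, the optimal rate is attained by the accelerated method of Lan (2012). Woodworth et al. (2020) treat heterogeneous clients in that setting. With static datasets, acceleration can be combined with regularization (Attia and Koren, 2022; Gao et al., 2024). Neither approach covers a mixture of sample lifetimes.

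Sample reuse is usually controlled by algorithmic stability (Hardt et al., 2016; Nikolakakis et al., 2023). For a single stream in which each batch is reused for several steps, Agarwal et al. (2020) obtain the accelerated rate for quadratic losses and leave general convex losses open. One obstacle is that Nesterov's method can be exponentially unstable (Attia and Koren, 2021). Our main result does not use stability. Our complementary Theorem 4.5 does, and adapts the arguments of Hardt et al. and Agarwal et al.

Our estimator combines control variates (Johnson and Zhang, 2013) with inverse-probability weighting (Horvitz and Thompson, 1952). Correcting a biased proxy with scarce reliable data also underlies the reusable holdout (Dwork et al., 2015) and optimization with a proxy loss (Woodworth et al., 2023). To our knowledge, the opening rules below and their guarantees under memory constraints are new.

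Finally, minimax trade-offs between heterogeneity and sample size appear in Chen et al. (2021), Scaman et al. (2023) and Kuruzov et al. (2026). Our statistical lower bound uses the classical duality between linear estimators and two-point tests (Donoho, 1994).

## 3 Problem Formulation

There are $M$ clients and $T$ rounds. In round $t$, client $m$ receives $b_m^{(t)}\ge0$ samples with law $\mathcal P_m$. All samples are independent. Those of client $m$ are $z_m^{(1)},\dots,z_m^{(N_m)}$ in order of arrival, and $N=\sum_mN_m$.

Let $\mathcal I_m^{(t)}$ index the samples *readable* in round $t$, namely the current batch and the memory content. A discarded sample never returns. The arrival counts and these index sets are fixed in advance. Marfoq et al. assume $b_m^{(t)}\ge1$ in their general model, but drop this for the historical clients of their case study.

Given a loss $\ell$ and a domain $\Theta\subset\mathbb R^d$, put $\mathcal L_m(\theta)=\mathbb E_{z\sim\mathcal P_m}\ell(\theta;z)$. For a probability vector $p$, put $\mathcal L_p=\sum_mp_m\mathcal L_m$. The error of an output $\hat\theta$ for a target vector $\alpha$ is

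$$
\epsilon_{\rm true}=\mathbb E\,\mathcal L_\alpha(\hat\theta)-\min_\Theta\mathcal L_\alpha .
$$

The sample weights $\lambda_m^{(t,i)}\ge0$ are deterministic, vanish unless $i\in\mathcal I_m^{(t)}$, and are normalized to have total sum one. Define

$$
\lambda_m^{(t)}=\sum_i\lambda_m^{(t,i)},\qquad q^{(t)}=\sum_m\lambda_m^{(t)},\qquad p_m^{(t)}=\frac{\lambda_m^{(t)}}{q^{(t)}},
$$

$$
p_{m,i}=\sum_t\lambda_m^{(t,i)},\qquad p_m=\sum_ip_{m,i},\qquad N_{\rm eff}=\Big(\sum_{m,i}p_{m,i}^2\Big)^{-1}.
$$

We assume $q^{(t)}>0$ and write $q_{\max}=\max_tq^{(t)}$. A client with $\lambda_m^{(t)}=0$ sends nothing in round $t$, and such pairs $(m,t)$ are omitted from sums.

Some lower bounds concern *broadcast methods*. Such a method may be randomized. In each round it selects one point of $\Theta$, and it accesses the losses only through the values and gradients of readable samples at that point.

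## 4 A Federated Algorithm with Random Opening Times

A gradient computed on a reused sample is biased, because the current model depends on that sample. Algorithm 1 therefore reuses only one sample per client at a time, called the *anchor*. It corrects the anchor's gradient with samples on which the model does not yet depend.

Each sample draws an *opening time* $\tau_{m,i}$, independently of everything else. This is either a round in which the sample is readable or $\infty$. Its hazard rate is $\pi_m^{(t,i)}=\mathbb P(\tau_{m,i}=t\mid\tau_{m,i}\ge t)$. We specify the laws later.

**Algorithm 1.** The inputs are the weights $\lambda$, the opening laws, thresholds $\rho_m^{(t)}>0$ and a step size $\gamma$. Set $A_t=(\sum_{s\le t}q^{(s)})^2$, $a_t=A_t-A_{t-1}$ and $x^{(0)}=u^{(0)}\in\Theta$. For $t=1,\dots,T$:

1. The server broadcasts $\theta^{(t)}=(A_{t-1}x^{(t-1)}+a_tu^{(t-1)})/A_t$.
2. Each client with readable samples keeps its anchor if it is still readable, and otherwise takes its newest readable sample as anchor. With $j$ the anchor's index, it forms the *pool* and its total hazard,
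$$
U_m^{(t)}=\{i\in\mathcal I_m^{(t)}\setminus\{j\}:\tau_{m,i}\ge t\},\qquad r_m^{(t)}=\sum_{i\in U_m^{(t)}}\pi_m^{(t,i)}.
$$
3. If $r_m^{(t)}\ge\rho_m^{(t)}$, the client sends
$$
g_m^{(t)}=\nabla\ell(\theta^{(t)};z_m^{(j)})+\frac1{r_m^{(t)}}\sum_{i\in U_m^{(t)}:\,\tau_{m,i}=t}\Big(\nabla\ell(\theta^{(t)};z_m^{(i)})-\nabla\ell(\theta^{(t)};z_m^{(j)})\Big).
$$
Otherwise it sends $g_m^{(t)}=\nabla\ell(\theta^{(t)};z_m^{(j)})$.
4. The server sets
$$
u^{(t)}=\Pi_\Theta\Big(u^{(t-1)}-\gamma a_t\sum_mp_m^{(t)}g_m^{(t)}\Big),\qquad x^{(t)}=\frac{A_{t-1}x^{(t-1)}+a_tu^{(t)}}{A_t}.
$$

The output is $x^{(T)}$.

This is a broadcast method, and its server update is that of Lan (2012). Client $m$ sends at most one vector per round and computes at most $T+N_m$ sample gradients in total.

### 4.1 General Analysis

The following assumptions hold throughout, with positive constants $D,\sigma_0,L$.

**Assumption 1** (Bounded domain). $\Theta$ is convex and compact, with diameter at most $D$.

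**Assumption 2** (Bounded noise). Each $\ell(\cdot;z)$ is continuously differentiable. For $z\sim\mathcal P_m$, we have $\mathbb E\nabla\ell(\theta;z)=\nabla\mathcal L_m(\theta)$ and $\mathbb E\,\Gamma_m(z)^2\le\sigma_0^2$, where

$$
\Gamma_m(z)=\sup_{\theta\in\Theta}\|\nabla\ell(\theta;z)-\nabla\mathcal L_m(\theta)\|.
$$

**Assumption 3** (Convexity and smoothness). Each $\mathcal L_m$ is convex and $L$-smooth on $\Theta$.

These are weaker than the assumptions of Marfoq et al., whose Remark 1 defines the same $\sigma_0$. Two population quantities enter our bounds. The first is the *mismatch*

$$
\omega(p)=\max_\Theta(\mathcal L_\alpha-\mathcal L_p)-\min_\Theta(\mathcal L_\alpha-\mathcal L_p),
$$

and the second is the *drift*

$$
\bar\zeta(\lambda)=\sum_tq^{(t)}\max_\Theta\|\nabla\mathcal L_{p^{(t)}}-\nabla\mathcal L_p\|.
$$

**Remark 1.** In (1), $\mathrm{disc}=\max_\Theta|\mathcal L_\alpha-\mathcal L_p|$, so $\omega(p)\le2\,\mathrm{disc}$. With $\hat F^{(t)}=\sum_{m,i}\lambda_m^{(t,i)}\ell(\cdot;z_m^{(i)})/q^{(t)}$, the variability in (1) is

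$$
\bar\sigma^2(\lambda)=\sum_tq^{(t)}\,\mathbb E\sup_\Theta\Big\|\nabla\hat F^{(t)}-\sum_sq^{(s)}\nabla\hat F^{(s)}\Big\|^2 .
$$

Since $\mathbb E\hat F^{(t)}=\mathcal L_{p^{(t)}}$, Jensen's inequality gives $\bar\zeta(\lambda)\le\bar\sigma(\lambda)$.

We split the error of each message into noise and bias. Let $\chi_m^{(t)}=1$ if the anchor arrived in round $t$, and $\chi_m^{(t)}=0$ otherwise. Write

$$
g_m^{(t)}-\nabla\mathcal L_m(\theta^{(t)})=\xi_m^{(t)}+\beta_m^{(t)},
$$

where $\beta_m^{(t)}$ is the whole left side if $r_m^{(t)}<\rho_m^{(t)}$ and $\chi_m^{(t)}=0$, and is zero otherwise.

**Lemma 4.1.** *Let $\theta^{(t)}\in\Theta$ be any measurable function of the earlier messages. There is a filtration $(\mathcal F_t)$ such that the messages before round $t$ are $\mathcal F_{t-1}$-measurable and, given $\mathcal F_{t-1}$, the vectors $(\xi_m^{(t)})_m$ are independent with mean zero. Moreover, omitting the indices $m,t$,*

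$$
\mathbb E\|\xi\|^2\le\sigma_0^2\Big(2\,\mathbb E\Big[\frac{\mathbf 1\{r\ge\rho\}}r\Big]+\mathbb P(r<\rho)\Big),\qquad
\mathbb E\|\beta\|\le\sigma_0(1-\chi)\,\mathbb P(r<\rho).
$$

These bounds depend neither on the server's update nor on the differences between clients.

### 4.2 Bounding the Estimation Error

Opening samples faster reduces the noise but empties the pool sooner. For general weights we use

$$
\mathbb P(\tau_{m,i}=t)=\frac{\lambda_m^{(t,i)}}{4p_{m,i}}+\frac14\mathbf 1\{z_m^{(i)}\text{ arrives in round }t\},\qquad
\rho_m^{(t)}=\min\Big\{\frac14,\frac{\mu_m^{(t)}}{64}\Big\}.\tag{3}
$$

Here $0/0=0$, the remaining probability is placed on $\infty$, and

$$
\mu_m^{(t)}=\frac{(\lambda_m^{(t)})^2}{\sum_i\lambda_m^{(t,i)}p_{m,i}}.
$$

Define the *effective memory size* $\kappa_m^{(t)}=(\lambda_m^{(t)})^2/\sum_i(\lambda_m^{(t,i)})^2$. It equals $|\mathcal I_m^{(t)}|$ when the readable samples have equal weights.

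**Theorem 4.2.** *Under rule (3), for every server rule as in Lemma 4.1 and every client $m$,*

$$
\sum_t(\lambda_m^{(t)})^2\,\mathbb E\|\xi_m^{(t)}\|^2\le225\,\sigma_0^2\sum_ip_{m,i}^2,\qquad
\mathbb E\|\beta_m^{(t)}\|\le2\sigma_0\,e^{-\kappa_m^{(t)}/16}\,\mathbf 1\{b_m^{(t)}=0\}.
$$

Thus the total weighted noise over $T$ adaptive rounds is $O(\sigma_0^2/N_{\rm eff})$. This matches the variance bound for the full weighted empirical gradient at a single fixed point.

### 4.3 Bounding the Optimization Error

The next statement adapts Lan's analysis to nonuniform rounds and biased messages.

**Theorem 4.3.** *Suppose that the opening laws and thresholds guarantee $\sum_{m,t}(\lambda_m^{(t)})^2\mathbb E\|\xi_m^{(t)}\|^2\le V^2$. With $\gamma=\min\{1/(8Lq_{\max}^2),\,D/(\sqrt8V)\}$, Algorithm 1 satisfies*

$$
\epsilon_{\rm true}\le4LD^2q_{\max}^2+\sqrt8\,DV+2D\sum_{m,t}\lambda_m^{(t)}\mathbb E\|\beta_m^{(t)}\|+2D\bar\zeta(\lambda)+\omega(p).
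$$

### 4.4 Main Result

**Theorem 4.4.** *For any arrival counts, memory schedule and weights, Algorithm 1 with rule (3) and $V=15\sigma_0/\sqrt{N_{\rm eff}}$ satisfies*

$$
\epsilon_{\rm true}\le4LD^2q_{\max}^2+\frac{43\,\sigma_0D}{\sqrt{N_{\rm eff}}}+2D\bar\zeta(\lambda)+\omega(p)+4\sigma_0D\!\!\sum_{(m,t):\,b_m^{(t)}=0}\!\!\lambda_m^{(t)}e^{-\kappa_m^{(t)}/16}.\tag{4}
$$

Under the hypotheses of (1), $q_{\max}=O(1/T)$ and the last sum is empty. Treating $L,D,\sigma_0$ as constants, we obtain (2). When some rounds have no arrivals, the last term is at most $4\sigma_0D/\sqrt{N_{\rm eff}}$ provided $\kappa_m^{(t)}\ge8\ln N_{\rm eff}$ in those rounds.

For example, let one client receive $S$ batches of size $b$ and keep each for $K$ rounds. If $b\ge8\ln(bS)$, uniform weights give

$$
\epsilon_{\rm true}\le\frac{4LD^2}{K^2S^2}+\frac{47\sigma_0D}{\sqrt{bS}}.
$$

With a different algorithm, this extends the rate of Agarwal et al. (2020) from quadratics to smooth convex losses.

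The original FedAvg iteration also admits a better guarantee than (1). It is slower than (4), but has no term involving the memory size. In round $t$, each client starts from $\theta^{(t)}$ and takes $E$ gradient steps on

$$
f_m^{(t)}=\sum_i\frac{\lambda_m^{(t,i)}}{\lambda_m^{(t)}}\,\ell(\cdot;z_m^{(i)}).
$$

The server averages the results with weights $p_m^{(t)}$ and projects onto $\Theta$ to get $\theta^{(t+1)}$.

**Theorem 4.5.** *Suppose also that each $\ell(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, with gradient norm at most $G$ on $\Theta$. Use local step size $\gamma q^{(t)}/E$, where $\gamma q_{\max}\le1/(2L)$, and output $\sum_tq^{(t)}\theta^{(t+1)}$. With $R=(1-1/E)\gamma q_{\max}G$,*

$$
\epsilon_{\rm true}\le\frac{D^2}{2\gamma}+LR^2+\frac{2\gamma\sigma_0(\sigma_0+LR)}{N_{\rm eff}}+D\bar\zeta(\lambda)+\omega(p).
$$

*For $E=1$, a suitable $\gamma$ makes the sum of the first three terms at most $LD^2q_{\max}+2\sigma_0D/\sqrt{N_{\rm eff}}$. For any $E$, their sum can be made $O(q_{\max}^{2/3}+N_{\rm eff}^{-1/2})$.*

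When $q^{(t)}=1/T$, these are the full-batch iterates of Marfoq et al. Their output differs from this one by at most $D/T$, which costs at most $GD/T$. Their lower bound involving $\bar\sigma$ does not conflict with our results: it concerns the empirical optimization error on a stream of two samples.

The drift term cannot be removed for general schedules.

**Proposition 4.6.** *Let $M=2$, $\alpha=(1/2,1/2)$, $T$ be even and $0<\zeta\le LD$. Suppose client 1 has readable samples exactly in the first $T/2$ rounds, and client 2 exactly in the others. Every broadcast method has error at least $c\zeta D$ on some noiseless problem with $\max_\Theta\|\nabla\mathcal L_1-\nabla\mathcal L_2\|\le\zeta$. Here $c>0$ is universal.*

For this schedule, $q^{(t)}=1/T$ gives $\omega(p)=0$ and $\bar\zeta(\lambda)\le\zeta/2$.

## 5 Case Study

Suppose client $m$ has a FIFO memory of capacity $C_m\ge1$, which is filled in round 1. It then receives samples at rate $\nu_m\in[0,C_m]$, so that by round $t$ it has collected

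$$
N_m^{(t)}=C_m+\lfloor\nu_m(t-1)\rfloor
$$

samples. The historical and fresh clients of Marfoq et al. are the cases $\nu_m=0$ and $\nu_m=C_m$. Call a client *slow* if $\nu_m<1$.

Consider all problems, in any dimension, satisfying Assumptions 1–3 and $\max_\Theta\|\nabla\mathcal L_m-\nabla\mathcal L_{m'}\|\le\zeta$ for all $m,m'$. Let $\epsilon^*$ be the minimax error of broadcast methods on this class. Define

$$
\psi(p)=\frac\zeta2\|\alpha-p\|_1+\sigma_0\sqrt{\sum_m\frac{p_m^2}{N_m}},
$$

and let $\psi^*$ be its minimum over probability vectors.

**Theorem 5.1.** *Suppose $N\ge4$ and every slow client has $C_m\ge2\log_2\log_2N$. For a universal $c>0$,*

$$
c\Big(\frac{LD^2}{T^2}+D\psi^*\Big)\le\epsilon^*\le\frac{4LD^2}{T^2}+76\,D\psi^* .
$$

*Algorithm 1 attains the upper bound. The lower bound needs no condition on the capacities. Moreover, every estimator has worst-case error at least $D\psi^*/16$, even with unrestricted access to all samples.*

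Twelve stored samples suffice for every $N\le2^{64}$. To reach this capacity, slow clients keep some samples in reserve and open them with doubly exponentially decreasing probabilities.

If $\alpha_m=N_m/N$, then $p=\alpha$ minimizes both terms of $\psi$. Hence, for every $\zeta$,

$$
\epsilon^*\asymp\frac{LD^2}{T^2}+\frac{\sigma_0D}{\sqrt N}.
$$

For comparison, let $p_{\rm hist}$ and $N_{\rm hist}$ be the total weight and sample size of the historical clients. The case-study bound of Marfoq et al. contains terms of order at least $\sigma_0D(1-p_{\rm hist})$ and $p_{\rm hist}\sqrt{\mathrm{VCdim}/N_{\rm hist}}$. With $N_{\rm hist}$ fixed, no choice of weights makes that bound tend to zero.

Reuse is necessary for our rate. When heterogeneity is unrestricted, a broadcast method that evaluates each sample in only one round has worst-case error at least $c\,\alpha_mLD^2/N_m^2$ for every $m$, however large $T$ is (Appendix B.2).

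## 6 Conclusion

Sampling noise does not force an error floor in convex federated learning from streams. For FIFO streams, a memory of order $\log\log N$ allows the optimal optimization and statistical rates to be attained together.

Three limits remain. First, we do not know whether the last term of (4), or the capacity condition of Theorem 5.1, is necessary. For smaller memories and smooth convex sample losses, Theorem 4.5 gives the optimal statistical term with $1/T$ in place of $1/T^2$. Second, the $T^{-2}$ lower bound and Proposition 4.6 are proved for broadcast methods, and do not cover methods that query additional local points. Third, our guarantees assume a known schedule and convex expected losses, so they do not address the neural-network experiments of Marfoq et al.

## Appendix A: Proofs

Let $\theta^*$ minimize $\mathcal L_\alpha$ on $\Theta$. For every $\theta\in\Theta$,

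$$
\mathcal L_\alpha(\theta)-\mathcal L_\alpha(\theta^*)\le\mathcal L_p(\theta)-\mathcal L_p(\theta^*)+\omega(p).\tag{5}
$$

### A.1 Proof of Lemma 4.1

The anchor indices are deterministic. Call a sample *exposed before $t$* if its opening time is less than $t$, or if it was an anchor in an earlier round. Let $\mathcal F_{t-1}$ be generated by the variables $\min\{\tau_{m,i},t\}$ and the values of the samples exposed before $t$. These $\sigma$-fields increase with $t$. The earlier messages, $\theta^{(t)}$, $U_m^{(t)}$ and $r_m^{(t)}$ are all $\mathcal F_{t-1}$-measurable.

The pairs $(\tau_{m,i},z_m^{(i)})$ are independent, and $\mathcal F_{t-1}$ is generated by one function of each pair. The pairs therefore remain independent given $\mathcal F_{t-1}$. This proves conditional independence across clients.

Fix $m,t$. An anchor is replaced only after it has been discarded, so no pool member has ever been an anchor. For $i\in U$, the conditioning thus reveals only that $\tau_{m,i}\ge t$. Conditionally, $z_m^{(i)}$ has law $\mathcal P_m$, and $B_i=\mathbf 1\{\tau_{m,i}=t\}$ is an independent Bernoulli variable with mean $\pi_m^{(t,i)}$.

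Put $e_i=\nabla\ell(\theta^{(t)};z_m^{(i)})-\nabla\mathcal L_m(\theta^{(t)})$. On $\{r\ge\rho\}$,

$$
\xi=\Big(1-\frac1r\sum_{i\in U}B_i\Big)e_j+\frac1r\sum_{i\in U}B_ie_i .
$$

Conditionally, $\sum_UB_i$ has mean $r$ and variance at most $r$, and is independent of $e_j$. Each $e_i$ with $i\in U$ has mean zero and second moment at most $\sigma_0^2$, and is independent of the other variables. Hence $\xi$ has conditional mean zero, the cross terms vanish, and

$$
\mathbb E[\|\xi\|^2\mid\mathcal F_{t-1}]\le\frac{\mathbb E[\Gamma_m(z_m^{(j)})^2\mid\mathcal F_{t-1}]+\sigma_0^2}{r}.
$$

On $\{r<\rho\}$, the error of the message is $e_j$. If $\chi=1$, the anchor is unexposed, so $\xi=e_j$ has conditional mean zero and second moment at most $\sigma_0^2$. If $\chi=0$, then $\xi=0$ and $\|\beta\|\le\Gamma_m(z_m^{(j)})$.

Finally, $r$ depends only on the opening times, so it is independent of $z_m^{(j)}$. Taking expectations gives both bounds. ∎

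### A.2 Proof of Theorem 4.2

Fix $m,t$. Put $v_i=\lambda_m^{(t,i)}/\lambda_m^{(t)}$ and $Y=\sum_{i\in U}v_i$.

**The pool usually has substantial weight.** We have $\sum_iv_i^2=1/\kappa$ and $\mathbb P(\tau_{m,i}=\infty)\ge1/2$. Therefore

$$
\mathbb EY\ge(1-v_j)/2\ge(1-\kappa^{-1/2})/2 .
$$

For $\kappa\ge4$, Hoeffding's inequality gives $\mathbb P(Y<1/4)\le\exp(-(\sqrt\kappa-2)^2/8)$. Since $(\sqrt\kappa-2)^2\ge\kappa/2-4$, this is at most $2e^{-\kappa/16}$. The latter bound is trivial for $\kappa<4$.

Each hazard is at least the corresponding probability in (3). By Cauchy–Schwarz,

$$
r\ge\frac14\sum_{i\in U}\frac{\lambda_m^{(t,i)}}{p_{m,i}}\ge\frac{\big(\sum_{i\in U}\lambda_m^{(t,i)}\big)^2}{4\sum_i\lambda_m^{(t,i)}p_{m,i}}=\frac{Y^2\mu}4 .
$$

Also $\mu\le\kappa$, because $p_{m,i}\ge\lambda_m^{(t,i)}$. Consequently,

$$
\mathbb P(r<\mu/64)\le2e^{-\kappa/16}\le\frac{12}\kappa\le\frac{12}\mu.\tag{6}
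$$

**Noise.** Let $\phi=2\cdot\mathbf 1\{r\ge\rho\}/r+\mathbf 1\{r<\rho\}$. If $r\ge\mu/64$, then $\phi\le128/\mu$. If $\rho\le r<\mu/64$, then $\rho=1/4$ and $\phi\le8$. If $r<\rho$, then $\phi=1$. By (6), $\mathbb E\phi\le(128+96)/\mu$. Lemma 4.1 now gives

$$
(\lambda_m^{(t)})^2\,\mathbb E\|\xi_m^{(t)}\|^2\le225\,\sigma_0^2\sum_i\lambda_m^{(t,i)}p_{m,i}.
$$

Summing over $t$ proves the first claim.

**Bias.** Lemma 4.1 and (6) give $\mathbb E\|\beta\|\le2\sigma_0e^{-\kappa/16}$. Suppose a sample arrives in round $t$. If it is the anchor, then $\chi=1$. Otherwise it belongs to the pool and has hazard at least $1/4\ge\rho$. In both cases $\beta=0$. ∎

### A.3 Proof of Theorem 4.3

Let $F=\mathcal L_p$ and $d_t=u^{(t)}-u^{(t-1)}$. We have $A_0=0$, $A_T=1$ and $a_t\le2q^{(t)}\sqrt{A_t}\le2q^{(t)}$. The aggregated message is $g^{(t)}=\nabla F(\theta^{(t)})+\xi^{(t)}+\beta^{(t)}$, where

$$
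\xi^{(t)}=\sum_mp_m^{(t)}\xi_m^{(t)},\qquad
\beta^{(t)}=\sum_mp_m^{(t)}\beta_m^{(t)}+\nabla(\mathcal L_{p^{(t)}}-F)(\theta^{(t)}).
$$

Since $x^{(t)}-\theta^{(t)}=a_td_t/A_t$, smoothness and then convexity give

$$
\begin{aligned}
A_tF(x^{(t)})&\le A_t\big[F(\theta^{(t)})+\langle\nabla F(\theta^{(t)}),x^{(t)}-\theta^{(t)}\rangle\big]+\frac{La_t^2}{2A_t}\|d_t\|^2\\
&\le A_{t-1}F(x^{(t-1)})+a_tF(\theta^*)+a_t\langle\nabla F(\theta^{(t)}),u^{(t)}-\theta^*\rangle+\frac{\|d_t\|^2}{4\gamma}.
\end{aligned}
$$

Here we used $La_t^2/(2A_t)\le2Lq_{\max}^2\le1/(4\gamma)$. The projection step gives

$$
a_t\langle g^{(t)},u^{(t)}-\theta^*\rangle\le\frac{\|u^{(t-1)}-\theta^*\|^2-\|u^{(t)}-\theta^*\|^2-\|d_t\|^2}{2\gamma}.
$$

By Young's inequality,

$$
-a_t\langle\xi^{(t)}+\beta^{(t)},u^{(t)}-\theta^*\rangle\le-a_t\langle\xi^{(t)},u^{(t-1)}-\theta^*\rangle+\gamma a_t^2\|\xi^{(t)}\|^2+\frac{\|d_t\|^2}{4\gamma}+a_tD\|\beta^{(t)}\|.
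$$

Combining these inequalities cancels the terms in $\|d_t\|^2$. The remaining inner product has mean zero by Lemma 4.1. Summing over $t$ yields

$$
\mathbb EF(x^{(T)})-F(\theta^*)\le\frac{D^2}{2\gamma}+4\gamma\sum_t(q^{(t)})^2\mathbb E\|\xi^{(t)}\|^2+2D\sum_tq^{(t)}\mathbb E\|\beta^{(t)}\|.
$$

Conditional independence across clients bounds the first sum by $V^2$. The second sum is at most $\sum_{m,t}\lambda_m^{(t)}\mathbb E\|\beta_m^{(t)}\|+\bar\zeta(\lambda)$. Our choice of $\gamma$ gives $D^2/(2\gamma)+4\gamma V^2\le4LD^2q_{\max}^2+\sqrt8DV$. Inequality (5) completes the proof. ∎

### A.4 Proof of Theorem 4.4

Summing Theorem 4.2 over clients shows that $V=15\sigma_0/\sqrt{N_{\rm eff}}$ is admissible in Theorem 4.3. Substitute the bias bound and use $15\sqrt8<43$. ∎

### A.5 Proof of Theorem 4.5

For convex $L$-smooth $f$ on $\mathbb R^d$ and $0\le\eta\le2/L$, the map $\theta\mapsto\theta-\eta\nabla f(\theta)$ is nonexpansive (see Hardt et al., 2016). Successive local steps therefore have nonincreasing lengths. Every point at which a gradient is evaluated in round $t$ is thus within distance $R$ of $\theta^{(t)}$.

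**Empirical progress.** For each such point $y$ of client $m$, convexity and smoothness give

$$
f_m^{(t)}(\theta^{(t+1)})-f_m^{(t)}(\theta^*)\le\langle\nabla f_m^{(t)}(y),\theta^{(t+1)}-\theta^*\rangle+L\|\theta^{(t+1)}-\theta^{(t)}\|^2+LR^2 .
$$

Average over local steps and clients, multiply by $q^{(t)}$, and apply the projection inequality with step $\gamma q^{(t)}$. It absorbs the squared increment, because $Lq^{(t)}\le1/(2\gamma)$. Summing over $t$ gives

$$
\sum_{t,m,i}\lambda_m^{(t,i)}\big[\ell(\theta^{(t+1)};z_m^{(i)})-\ell(\theta^*;z_m^{(i)})\big]\le\frac{D^2}{2\gamma}+LR^2.\tag{7}
$$

**Stability.** Replace $z=z_m^{(i)}$ by an independent copy $z'$, and call the new iterates $\tilde\theta^{(t)}$. Let $h=\ell(\cdot;z')-\ell(\cdot;z)$ and $\Lambda=\sup_\Theta\|\nabla h\|$. Then $\mathbb E\Lambda^2\le4\sigma_0^2$, and $\|\nabla h\|\le\Lambda+2LR$ within distance $R$ of $\Theta$.

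By nonexpansiveness, the local steps of client $m$ in round $t$ increase the distance between the two runs by at most $\gamma q^{(t)}(\lambda_m^{(t,i)}/\lambda_m^{(t)})(\Lambda+2LR)$. The steps of other clients do not increase it. After averaging and projection, the increase is at most $\gamma\lambda_m^{(t,i)}(\Lambda+2LR)$. Hence, for all $t$,

$$
\|\theta^{(t)}-\tilde\theta^{(t)}\|\le\gamma p_{m,i}(\Lambda+2LR).
$$

Exchanging $z$ and $z'$ shows that

$$
\mathbb E\big[\mathcal L_m(\theta^{(t+1)})-\ell(\theta^{(t+1)};z)\big]=\tfrac12\mathbb E\big[h(\theta^{(t+1)})-h(\tilde\theta^{(t+1)})\big]\le2\gamma p_{m,i}\sigma_0(\sigma_0+LR).
$$

Multiply by $\lambda_m^{(t,i)}$, sum, and add the expectation of (7):

$$
\sum_tq^{(t)}\mathbb E\big[\mathcal L_{p^{(t)}}(\theta^{(t+1)})-\mathcal L_{p^{(t)}}(\theta^*)\big]\le\frac{D^2}{2\gamma}+LR^2+\frac{2\gamma\sigma_0(\sigma_0+LR)}{N_{\rm eff}}.
$$

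Replacing $p^{(t)}$ by $p$ costs at most $D\bar\zeta(\lambda)$. Jensen's inequality and (5) prove the stated bound.

For $E=1$, take $\gamma=\min\{1/(2Lq_{\max}),D\sqrt{N_{\rm eff}}/(2\sigma_0)\}$. For general $E$, use $LR\le G/2$ and take $\gamma=\min\{q_{\max}^{-2/3},\sqrt{N_{\rm eff}}\}/(2L)$. ∎

### A.6 Proof of Proposition 4.6

Let $\Theta$ be the centered ball of diameter $D$ in $(\mathbb R^2)^{4T}$, and write $\theta=(D/2)(v_k,w_k)_{k\le4T}$. Draw a block $l$ and a sign $s$ independently and uniformly. Give the clients the deterministic losses

$$
\mathcal L_1=\frac{\zeta D}8\Big(\frac{v_l+sw_l}{\sqrt2}-\frac12\Big)_+^2,\qquad\mathcal L_2=-\frac{\zeta D}4v_l .
$$

They are convex and $(\zeta/D)$-smooth, and their gradient norms on $\Theta$ are at most $\zeta/4$ and $\zeta/2$. Moreover, $\mathcal L_\alpha=(\zeta D/8)\,h_s(v_l,w_l)$, where

$$
h_s(v,w)=\frac12\Big(\frac{v+sw}{\sqrt2}-\frac12\Big)_+^2-v .
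$$

We claim that $h_+$ and $h_-$ have no common minimizer on the unit disk. Otherwise, symmetry and convexity give one of the form $(v,0)$. Optimality forces $\partial_wh_+(v,0)=0$, so $v\le1/\sqrt2$. Then $\partial_vh_+(v,0)=-1$ and $v$ can be increased, a contradiction. By compactness, $\frac12\sum_s(h_s-\min h_s)\ge c_0$ on the disk, for a universal $c_0>0$.

Fix the method's randomness and consider its first $T/2$ queries when all answers are zero. Each has at most four blocks with $\|(v_k,w_k)\|>1/2$. With probability at least $1/2$, the block $l$ is none of these. In that event the zero answers are correct for both signs. Later answers do not depend on $s$, so neither does the output. The average error is therefore at least $c_0\zeta D/16$. ∎

## Appendix B: Case Study

### B.1 Upper Bound in Theorem 5.1

Let $p$ minimize $\psi$, and give each readable sample the weight $\lambda_m^{(t,i)}=p_m/(TC_m)$. Then $q^{(t)}=1/T$ and $\bar\zeta(\lambda)=0$. The vector $\alpha-p$ is $\|\alpha-p\|_1/2$ times a difference of probability vectors, so $\omega(p)\le\zeta D\|\alpha-p\|_1/2$.

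Fix a client and write $C=C_m$ and $\nu=\nu_m$. Sample $i$ is readable in round $t$ exactly when $i-C\le\nu(t-1)<i$. It is therefore readable for at most $H=\min\{T,\lceil C/\nu\rceil\}$ rounds, with $H=T$ if $\nu=0$. Since $\nu H\le2C$ and $N_m\le C+\nu T$,

$$
H/C\le3T/N_m.\tag{8}
$$

**Clients with $\nu\ge1$.** Use rule (3). A sample arrives in every round, so the bias is zero. By (8), $p_{m,i}\le3p_m/N_m$. Theorem 4.2 bounds this client's contribution to $V^2$ by $675\sigma_0^2p_m^2/N_m$.

**Slow clients.** Put $J=\lceil(C-1)/2\rceil\ge1$ and $K=\lfloor(C-1)/2\rfloor$. Assign sample $i$ the class $i\bmod C$, and define

$$
\varepsilon_0=0,\qquad\varepsilon_1=\dots=\varepsilon_J=\tfrac12,\qquad\varepsilon_{J+k}=2^{-2^{k-1}}\quad(1\le k\le K).
$$

For a sample of class $k$, set $\mathbb P(\tau=t)=\varepsilon_k/H$ in each round in which it is readable, and put the remaining probability on $\infty$. Use the threshold $\rho=\varepsilon_{C-1}/H$.

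The memory always contains one sample of each class. After round 1, samples arrive one at a time, so the successive anchors have indices $C,2C,\dots$ and belong to class 0. In a fixed round, each class $k\ge1$ is absent from the pool with probability at most $\varepsilon_k$, independently. If present, it contributes at least $\varepsilon_k/H$ to $r$. Thus $r<\rho$ exactly when the pool is empty, and for $0\le k\le K$,

$$
\mathbb P(\text{classes }1,\dots,J+k\text{ are all absent})\le2^{1-J-2^k}.\tag{9}
$$

Let $X$ count the classes among $1,\dots,J$ that are present. It stochastically dominates a $\mathrm{Bin}(J,1/2)$ variable, so $\mathbb E[1/(X+1)]\le2/(J+1)$. If $X\ge1$, then $1/r\le2H/X\le4H/(X+1)$.

If the first class present is $J+k$ with $k\ge1$, then $1/r\le H2^{2^{k-1}}$. By (9), this event contributes at most $H2^{1-J}$ to the expectation. Using $K\le J$ and $J(J+1)2^{1-J}\le3$, we get

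$$
\mathbb E\Big[\frac{\mathbf 1\{r\ge\rho\}}r\Big]\le\frac{8H}{J+1}+KH2^{1-J}\le\frac{11H}{J+1}.
$$

The capacity condition gives $K\ge C/2-1\ge\log_2\log_2N-1$. Taking $k=K$ in (9),

$$
\mathbb P(r<\rho)\le\min\{2^{-J},2^{-2^K}\}\le\min\Big\{\frac1{J+1},\frac1{\sqrt N}\Big\}.
$$

Lemma 4.1, the inequality $J+1\ge C/2$ and (8) now give

$$
\mathbb E\|\xi_m^{(t)}\|^2\le\frac{23\sigma_0^2H}{J+1}\le\frac{138\sigma_0^2T}{N_m},\qquad\mathbb E\|\beta_m^{(t)}\|\le\frac{\sigma_0}{\sqrt N}.
$$

This client contributes at most $138\sigma_0^2p_m^2/N_m$ to $V^2$.

**Conclusion.** Apply Theorem 4.3 with $V^2=675\sigma_0^2\sum_mp_m^2/N_m$. Cauchy–Schwarz gives $1/N\le\sum_mp_m^2/N_m$. Since $\sqrt{8\cdot675}+2<76$, the error is at most $4LD^2/T^2+76D\psi^*$. ∎

### B.2 Lower Bound in Theorem 5.1

**Optimization term.** We use the following oracle bound. There is a universal $c_1>0$ such that, for every $n\ge1$ and in sufficiently high dimension, every randomized method making $n$ value-and-gradient queries has expected error at least $c_1LD^2/n^2$ on some convex $L$-smooth function $f$ over a ball of diameter $D$. See Nemirovski and Yudin (1983) and, for randomized methods, Woodworth and Srebro (2016, Theorem 7, with two components).

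If every sample has loss $f$, a broadcast method makes at most $T$ such queries. Hence $\epsilon^*\ge c_1LD^2/T^2$.

If instead client $m$ has loss $f$ and all other losses are zero, a method that never reuses samples queries $f$ at most $N_m$ times. This proves the claim at the end of Section 5.

**Statistical term.** First, $\psi^*$ is also the minimum of $\psi$ on the hyperplane $\sum_mp_m=1$. Indeed, negative coordinates can be raised to zero while removing the same mass from coordinates with $p_m>\alpha_m$, without taking these below $\alpha_m$. Neither term of $\psi$ increases.

Let $p$ be a minimizing probability vector, and let $y$ be the gradient of the second term of $\psi$ at $p$:

$$
y_m=\frac{\sigma_0\,p_m/N_m}{\sqrt{\sum_kp_k^2/N_k}}.
$$

Optimality on the hyperplane says that $y-\zeta s/2$ is a constant vector, for some subgradient $s$ of $\|\cdot\|_1$ at $\alpha-p$. Therefore

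$$
\sum_mN_my_m^2=\sigma_0^2,\qquad|y_m-y_{m'}|\le\zeta,\qquad\langle\alpha,y\rangle=\langle p,y\rangle+\frac\zeta2\|\alpha-p\|_1=\psi^*.
$$

Take $\Theta=[-D/2,D/2]$ and $\ell(\theta;z)=\theta z$, with $z\in\{-\sigma_0,\sigma_0\}$. In problem $\pm$, the samples of client $m$ have mean $\pm y_m/4$. Both problems belong to the class.

Put $u_m=y_m/(4\sigma_0)\in[0,1/4]$. The Kullback–Leibler divergence between the two laws of the entire dataset is

$$
\sum_mN_mu_m\ln\frac{1+u_m}{1-u_m}\le4\sum_mN_mu_m^2=\frac14 .
$$

By Pinsker's inequality, their total variation distance is less than $1/2$. The excess risk of $\theta$ in problem $\pm$ is $(\psi^*/4)(D/2\pm\theta)$. For any estimator $\hat\theta$, the sum of the two expected errors is thus

$$
\frac{\psi^*}4\big(D+\mathbb E_+\hat\theta-\mathbb E_-\hat\theta\big)\ge\frac{D\psi^*}8 .
$$

One of them is at least $D\psi^*/16$. The larger of the optimization and statistical lower bounds is at least their average, which completes the proof. ∎
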